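# The Nine-Worker Pluto Code from a Trace Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Duursma added two products to Strassen's seven so that, when 2 and 3 are invertible, any eight of the nine determine the product of two $2\times2$ matrices. We reprove this, for the same nine products, without using Strassen's decoding formulas and without computing the parity check. The check is a standard trace identity, its coefficients are eigenvalues, and they are nonzero because five lines in the plane are distinct. Strassen's algorithm follows as a corollary.

We also deduce their "nine out of eleven" and "ten out of thirteen" results, over fields whose characteristic is none of $2,3,5,7,11,13,19$.

## 1. Introduction

A *manager* who has to multiply two large matrices can cut them into blocks and hand the block products to *workers*. Some workers, the *stragglers*, answer late or never. The manager therefore orders redundant products and treats the missing answers as erasures.

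Take $C=AB$ with $2\times2$ blocks. The schoolbook method occupies eight workers and Strassen's [Str69] occupies seven, and neither can spare anyone. The *Pluto code* of Wang and Duursma [WD20] occupies nine, and any eight suffice. This is the main result of their paper [WD20, Proposition 3], and our purpose is to give it a simpler proof.

### 1.1. Coded matrix multiplication

Checksums for matrix products go back to Huang and Abraham [HA84]. Polynomial codes [YMA17] recover $C$ from enough values $gCh=(gA)(Bh)$, where $g$ is a row vector and $h$ is a column vector. Entangled polynomial codes [YMA20] also cut the inner dimension, and need nine answers in the $2\times2$ case. Güney and Arslan [GA22] run two Strassen-like algorithms side by side and find checks between them by computer.

The proof in [WD20] has three stages. Strassen's four decoding formulas are verified by expansion. They are substituted into one checksum $gCh$. The resulting coefficients are then inspected and found to be nonzero. Spiizer [Spi26] protects the recursive Strassen algorithm with checksums of the same shape, for any number of faults. That argument also starts from Strassen's decoding coefficients.

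### 1.2. Beyond verification

The first stage has several conceptual replacements. Grochow and Moore [GM17] use designs. Ikenmeyer and Lysikov [IL17] use the multiplication table of a rotation and three nilpotent matrices. Ikenmeyer and Moosbauer [IM25] use flips under a group of order six. Jacob [Jac25] uses a volume form on matrices modulo scalars. Each of these ends at Strassen's theorem, with the checksum still to be added and analyzed.

We go directly to the nine products. Eight of them fall into four pairs, and each pair sums to a value $gCh$. These four values are coordinates of $C$, so the eight products determine $C$. The remaining product is $\operatorname{tr}A\cdot\operatorname{tr}B$, and a trace identity expresses it through the other eight. The proof expands no product and uses no group action, multiplication table or numerical coefficient.

If Strassen's theorem is granted for free, the other two stages in [WD20] are short too. The saving is that one short argument replaces all three stages, and proves Strassen's theorem on the way.

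The ingredients have the following origins.

- The code, with all its numerical choices, is from [WD20].
- Decoding from a basis of functionals $M\mapsto gMh$ is the principle of [YMA17].
- The three lines that underlie Strassen's algorithm appear in [Bur14]; see also [CILO16].
- The closest earlier arguments are [IL17] and [Jac25]. Our first three functionals are the trace pairings with three nilpotent matrices as in [IL17]. They form a basis of the dual of matrices modulo scalars, the kind of basis used in [Jac25].
- The trace identity is the familiar completeness relation for dual bases.

What we add is the observation that this identity is the Pluto parity check.

### 1.3. Algebraic convention

The entries of $A$ and $B$ lie in a possibly noncommutative algebra over a field $\mathbb F$. A worker computes one *entry product*, written $\star$, which is a linear combination of entries of $A$ times a linear combination of entries of $B$. Some products *determine* $C$ if every entry of $C$ is a fixed $\mathbb F$-linear combination of them.

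Every identity below that involves $A$ and $B$ is a linear relation among the monomials $A_{ij}B_{pq}$. Its coefficients can be read off by substituting matrix units. So in proofs we may, and do, take the entries in $\mathbb F$.

### 1.4. Organization of the paper

Section 2 pairs up the products and proves the trace identity. Section 3.1 proves the main theorem. The rest of Section 3 draws consequences and is not needed for that proof. Section 4 concludes.

## 2. Nine Products, Four Pairs

Here are Strassen's seven products and the two backups of [WD20]:

$$
\begin{aligned}
S^{(1)}&=(A_{11}+A_{22})\star(B_{11}+B_{22}),\\
S^{(2)}&=(A_{21}+A_{22})\star B_{11}, & S^{(4)}&=A_{22}\star(-B_{11}+B_{21}),\\
S^{(3)}&=A_{11}\star(B_{12}-B_{22}), & S^{(5)}&=(A_{11}+A_{12})\star B_{22},\\
S^{(6)}&=(-A_{11}+A_{21})\star(B_{11}+B_{12}), & S^{(7)}&=(A_{12}-A_{22})\star(B_{21}+B_{22}),\\
S^{(8)}&=(A_{11}+2A_{21})\star(-B_{11}+B_{12}), & S^{(9)}&=(A_{12}+2A_{22})\star(-B_{21}+B_{22}).
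\end{aligned}
$$

### 2.1. Inner products in a basis

The first line is $\operatorname{tr}A\star\operatorname{tr}B$. Each later line lists, up to sign, the two terms of an inner product $(g_kA)(Bh_k)$ computed in a basis $x_k,x_k'$ of $\mathbb F^2$. If $y_k,y_k'$ are the dual row vectors, these terms are

$$P_k=(g_kAx_k)\star(y_kBh_k),\qquad P_k'=(g_kAx_k')\star(y_k'Bh_k).$$

| $k$ | $g_k$ | $h_k^\top$ | $x_k,\ x_k'$ | $y_k,\ y_k'$ | $P_k,\ P_k'$ |
|---|---|---|---|---|---|
| 1 | $(0,1)$ | $(1,0)$ | $h_3,\ h_2$ | $(1,0),\ (-1,1)$ | $S^{(2)},\ S^{(4)}$ |
| 2 | $(1,0)$ | $(0,1)$ | $h_1,\ h_3$ | $(1,-1),\ (0,1)$ | $S^{(3)},\ S^{(5)}$ |
| 3 | $(1,-1)$ | $(1,1)$ | $h_1,\ h_2$ | $(1,0),\ (0,1)$ | $-S^{(6)},\ S^{(7)}$ |
| 4 | $(1,2)$ | $(-1,1)$ | $h_1,\ h_2$ | $(1,0),\ (0,1)$ | $S^{(8)},\ S^{(9)}$ |

Suppose a matrix $D$ has eigenvectors $x_k,x_k'$ with eigenvalues $\lambda,\lambda'$. Then $D=\lambda x_ky_k+\lambda'x_k'y_k'$, so

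$$g_kADBh_k=\lambda P_k+\lambda'P_k'.\tag{1}$$

Put $f_k(M)=g_kMh_k$. The case $D=I$ says that $f_k(C)=P_k+P_k'$.

### 2.2. A trace identity

**Lemma 1.** *Suppose $f_1,\dots,f_4$ form a basis of the linear functionals on $2\times2$ matrices. Matrices $D_1,\dots,D_4$ satisfy*

$$\operatorname{tr}A\cdot\operatorname{tr}B=\sum_{k=1}^4g_kAD_kBh_k\quad\text{for all }A,B\tag{2}$$

*if and only if they are the dual basis.*

*Proof.* By bilinearity, take $A=uv$ and $B=wz$ with columns $u,w$ and rows $v,z$. The left-hand side is $(vu)(zw)=v(uz)w$. The right-hand side is

$$\sum_k(g_ku)(vD_kw)(zh_k)=v\Bigl(\sum_kf_k(uz)D_k\Bigr)w.$$

So (2) says that $M=\sum_kf_k(M)D_k$ for every $M=uz$, and hence for every $M$. This property characterizes the dual basis. ∎

## 3. Parity Checks from Eigenvalues

### 3.1. First checksum

We use two features of the vectors $g_k$ and $h_k$.

- **(a)** For $k\le3$, the kernel of $g_k$ is $\mathbb Fh_k$. So $f_k(M)=0$ exactly when $h_k$ is an eigenvector of $M$.
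- **(b)** The five lines $\mathbb Fh_1,\mathbb Fh_2,\mathbb Fh_3,\mathbb Fh_4,\ker g_4$ are distinct if $\operatorname{char}\mathbb F\ne2,3$. Their slopes are $0,\infty,1,-1,-\tfrac12$.

**Theorem 2** ([WD20, Proposition 3]). *Let $\operatorname{char}\mathbb F\ne2,3$. Up to scaling, $S^{(1)},\dots,S^{(9)}$ obey exactly one linear relation, and its nine coefficients are nonzero. That is, they form a $[9,8,2]$-MDS code. Any eight of them determine $C$.*

*Proof.* By (a), a matrix killed by $f_1,f_2,f_3$ has three eigenlines, so it is scalar. By (b), $f_4(I)=g_4h_4\ne0$. Thus only the zero matrix is killed by all four functionals, and they form a basis. Let $D_1,\dots,D_4$ be the dual basis. Then

$$C=\sum_{k=1}^4f_k(C)D_k=\sum_{k=1}^4(P_k+P_k')D_k,\tag{3}$$

so $S^{(2)},\dots,S^{(9)}$ determine $C$.

For $j\in\{1,2,3\}\setminus\{k\}$ we have $f_j(D_k)=0$, so $h_j$ is an eigenvector of $D_k$. In the table, $x_k$ and $x_k'$ are two such vectors. Call their eigenvalues $\lambda_k$ and $\lambda_k'$. By (2) and (1),

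$$S^{(1)}=\sum_{k=1}^4(\lambda_kP_k+\lambda_k'P_k').\tag{4}$$

No eigenvalue is zero. The matrix $D_4$ is a nonzero scalar matrix. If $D_k$ were singular for some $k\le3$, its kernel and its image would be two of the lines $\mathbb Fh_1,\mathbb Fh_2,\mathbb Fh_3$. By (b), $h_4$ lies outside that kernel and $g_4$ does not vanish on that image. Then $g_4D_kh_4\ne0$, contradicting $f_4(D_k)=0$.

Hence (4) restores any one missing product, after which (3) gives $C$.

Finally, $S^{(2)},\dots,S^{(9)}$ are linearly independent, so (4) is the only relation. Indeed, adding a nontrivial relation among them to (4) would, by (1), give a second solution of (2). ∎

*Remark.* The proof uses nothing about $g_4$ and $h_4$ except that the five lines are distinct. Such a choice exists over every field with at least four elements. So, after changing the two backups accordingly, the theorem also holds over fields such as $\mathbb F_4$ and $\mathbb F_9$.

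### 3.2. Strassen as a corollary

The proof never needed to know the dual basis. For the record, it is

$$D_1=\begin{bmatrix}4&0\\1&3\end{bmatrix},\quad D_2=\begin{bmatrix}-3&1\\0&-2\end{bmatrix},\quad D_3=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad D_4=I.$$

So (4) reads

$$S^{(1)}=(4S^{(2)}+3S^{(4)})-(3S^{(3)}+2S^{(5)})+(-2S^{(6)}+S^{(7)})+(S^{(8)}+S^{(9)}),$$

which is the parity check of [WD20].

Over $\mathbb Q$, identities (3) and (4) therefore have integer coefficients, so they hold over every ring. The coefficients of (4) are units whenever 2 and 3 are. This gives recovery from any eight products over all such rings, as remarked in [WD20].

**Corollary 3** ([Str69]). *Over every field, $S^{(1)},\dots,S^{(7)}$ determine $C$.*

*Proof.* Subtract $I$ times (4) from (3). Since $D_4$ is scalar, the fourth pair drops out and leaves

$$C=S^{(1)}I+\sum_{k=1}^3\bigl(P_k(D_k-\lambda_kI)+P_k'(D_k-\lambda_k'I)\bigr).\tag{5}$$

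This involves only the first seven products. ∎

### 3.3. Second and third checksums

The next four backups in [WD20] are

$$
\begin{aligned}
S^{(10)}&=(3A_{11}-A_{21})\star(B_{11}+2B_{12}), & S^{(11)}&=(3A_{12}-A_{22})\star(B_{21}+2B_{22}),\\
S^{(12)}&=(2A_{11}-3A_{21})\star(2B_{11}+B_{12}), & S^{(13)}&=(2A_{12}-3A_{22})\star(2B_{21}+B_{22}).
\end{aligned}
$$

These two pairs sum to $f_5(C)$ and $f_6(C)$, where

$$f_5(M)=(3,-1)M(1,2)^\top,\qquad f_6(M)=(2,-3)M(2,1)^\top.$$

On the basis $D_1,D_2,D_3,I$, the functional $f_5$ takes the values $5,1,4,1$, and $f_6$ takes the values $1,-4,5,1$.

**Proposition 4** ([WD20, Propositions 4 and 8]). *Let $\operatorname{char}\mathbb F\notin\{2,3,5,7,11,13,19\}$. Then $C$ is determined by any nine of $S^{(1)},\dots,S^{(11)}$, and by any ten of $S^{(1)},\dots,S^{(13)}$.*

*Proof.* There are as many backup pairs as erasures. So if $e$ of the first seven products are erased, at least $e$ backup pairs arrive whole. The manager then knows $e$ of the values $f_4(R),f_5(R),f_6(R)$, where $R$ is the sum of the $e$ missing terms of (5). It remains to recover $R$.

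The three functionals take the following values on the seven matrices in (5).

| | $I$ | $D_1-4I$ | $D_1-3I$ | $D_2+3I$ | $D_2+2I$ | $D_3-2I$ | $D_3-I$ |
|---|---|---|---|---|---|---|---|
| $f_4$ | 1 | −4 | −3 | 3 | 2 | −2 | −1 |
| $f_5$ | 1 | 1 | 2 | 4 | 3 | 2 | 3 |
| $f_6$ | 1 | −3 | −2 | −1 | −2 | 3 | 4 |

*Case $e\le1$.* No entry is zero, so any one functional reveals a single missing product.

*Case $e=2$.* Each of the ratios $f_5/f_4$, $f_6/f_5$, $f_4/f_6$ runs through the same seven numbers. Multiplied by 12, they are

$$-36,\ -12,\ -8,\ -3,\ 12,\ 16,\ 18.$$

Their differences have no prime factor outside the excluded set, so they are distinct in $\mathbb F$. Every $2\times2$ submatrix of the table is therefore invertible, and the manager solves for both missing products.

*Case $e=3$.* It suffices to show that no nonzero combination $N$ of three of the seven matrices is killed by $f_4,f_5,f_6$. A matrix killed by all three has the form $aD_1+bD_2+cD_3$ with

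$$5a+b+4c=a-4b+5c=0.$$

Since $21\ne0$, we may rescale to $N=D_1-D_2-D_3$.

This involves each of $D_1,D_2,D_3$. So the three matrices must be $D_k-\mu_kI$ for $k=1,2,3$, where $\mu_k$ is an eigenvalue of $D_k$, and their coefficients must be $1,-1,-1$. Comparing coefficients of $I$ gives $\mu_1-\mu_2-\mu_3=0$. But $\mu_1\in\{4,3\}$, $\mu_2\in\{-3,-2\}$ and $\mu_3\in\{2,1\}$. So this number is $3$, $4$, $5$ or $6$, a contradiction. ∎

*Remark.* For three erasures, [WD20] relies on a $3\times9$ matrix being MDS, which is a condition on 84 minors. That paper names the first seven primes as the exceptional ones. The list should contain 19 in place of 17: its first two checks have the minor $(-4)\cdot4-3\cdot1=-19$ on $S^{(2)},S^{(3)}$.

### 3.4. More checksums

Wang and Duursma state without proof that each further checksum covers one more erasure. Spiizer proves a result of this kind [Spi26, Theorem 4.2]. For completeness we give a short induction. Its step is the single-fault argument of [Spi26, Section 3].

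**Proposition 5.** *Let $A$ be $\ell\times m$ and let $B$ be $m\times n$. Suppose $W$ entry products determine $C=AB$ after any $t$ erasures, and $|\mathbb F|\ge\binom W{t+1}$. Then $m$ entry products can be added so that $C$ is determined after any $t+1$ erasures.*

*Proof.* Let $E$ be a set of $t+1$ old products, and pick one of them, $S_E$. By hypothesis $C=K_E+S_EZ_E$, where $Z_E$ is a constant matrix and $K_E$ is determined by the products outside $E$.

A vector space over $\mathbb F$ is not a finite union of at most $|\mathbb F|$ proper subspaces. So we can choose a column $h$, and then a row $g$, such that $gZ_Eh\ne0$ whenever $Z_E\ne0$. Add the $m$ terms of the inner product $(gA)(Bh)$.

If at most $t$ old products are erased, the hypothesis applies. Otherwise the erased set is some $E$ and all the new products arrive. Then either $Z_E=0$, or the equation $gCh=gK_Eh+S_E\,gZ_Eh$ yields $S_E$. ∎

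Over a large enough field, then, $t$ erasures are tolerated by $7+2t$ workers for $2\times2$ matrices. Starting from Laderman's 23 products [Lad76], they are tolerated by $23+3t$ workers for $3\times3$ matrices.

## 4. Conclusions and Discussion

The nine-worker Pluto code uses one dual basis twice:

$$AB=\sum_k(g_kABh_k)\,D_k,\qquad \operatorname{tr}A\cdot\operatorname{tr}B=\sum_kg_kAD_kBh_k.$$

When the $k$th inner product is computed in an eigenbasis of $D_k$, the same eight products serve both sums. The code is MDS because every $D_k$ is invertible. It contains Strassen's algorithm because one $D_k$ is scalar.

We have not revisited the particular Laderman checksums of [WD20], its tensor and union constructions, or its simulations.

## References

[Bur14] V. P. Burichenko. On symmetries of the Strassen algorithm. arXiv:1408.6273.

[CILO16] L. Chiantini, C. Ikenmeyer, J. M. Landsberg, and G. Ottaviani. The geometry of rank decompositions of matrix multiplication I: 2×2 matrices. arXiv:1610.08364.

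[GA22] O. B. Güney and S. S. Arslan. Fault-tolerant Strassen-like matrix multiplication. arXiv:2210.04441.

[GM17] J. A. Grochow and C. Moore. Designing Strassen's algorithm. arXiv:1708.09398.

[HA84] K.-H. Huang and J. A. Abraham. Algorithm-based fault tolerance for matrix operations. *IEEE Trans. Comput.*, C-33(6):518–528, 1984.

[IL17] C. Ikenmeyer and V. Lysikov. Strassen's 2×2 matrix multiplication algorithm: A conceptual perspective. arXiv:1708.08083.

[IM25] C. Ikenmeyer and J. Moosbauer. Strassen's algorithm via orbit flip graphs. arXiv:2503.05467.

[Jac25] B. Jacob. Strassen 2×2 matrix multiplication from a 3-dimensional volume form. arXiv:2507.13510.

[Lad76] J. D. Laderman. A noncommutative algorithm for multiplying 3×3 matrices using 23 multiplications. *Bull. Amer. Math. Soc.*, 82(1):126–128, 1976.

[Spi26] Y. Spiizer. Reducing the latency and communication of fault tolerant fast matrix multiplication algorithms. arXiv:2612.46330.

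[Str69] V. Strassen. Gaussian elimination is not optimal. *Numer. Math.*, 13(4):354–356, 1969.

[WD20] H.-P. Wang and I. Duursma. Parity-checked Strassen algorithm. arXiv:2011.15082.

[YMA17] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr. Polynomial codes: an optimal design for high-dimensional coded matrix multiplication. In *Advances in Neural Information Processing Systems*, pages 4403–4413, 2017.

[YMA20] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr. Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding. *IEEE Trans. Inform. Theory*, 66(3):1920–1933, 2020.
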